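# Identifying Semi-Direct Effects Through Shared Latent Mediators and With Unboundedly Many Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent-subgraph criterion of Sturma and Drton certifies that causal effects in a linear model with arbitrary latent structure are rational functions of the observed covariance matrix. We strengthen it in two ways. First, we give a strictly stronger graphical criterion, valid for all directed graphs, in which causes that act through shared latent mediators need no instruments of their own. It also contains the recent edgewise latent-factor half-trek criterion. Second, we give a randomized polynomial-time algorithm that reaches the conclusions of the new criterion, for a graphically defined class of certificates, with no bound on the number of proxies. In particular, it certifies every effect that the latent-subgraph criterion does in acyclic models with pairwise confounders and any number of pervasive factors, although deciding that criterion in these models is NP-hard.

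## 1 Introduction

Before estimating a causal effect, one needs to know that the observed distribution determines it. In linear models with latent variables, this is usually shown by finding instruments, together with proxies for the latent variables, in the causal graph. The graph may offer too few instruments, and the search for instruments and proxies is NP-hard. This paper addresses both obstacles.

Let $G=(V,D)$ be a directed graph whose nodes $V=\mathcal O\sqcup\mathcal L$ are observed or latent. The model is
$$X=\Lambda^\top X+\varepsilon,$$
where $\Lambda=(\lambda_{uw})$ is supported on $D$ and the noise variables are independent with variances $\phi_u$. We want to recover the *semi-direct effects*
$$\overline\Lambda=(\overline\lambda_{pv})=\Lambda_{\mathcal O,\mathcal O}+\Lambda_{\mathcal O,\mathcal L}(I-\Lambda_{\mathcal L,\mathcal L})^{-1}\Lambda_{\mathcal L,\mathcal O}$$
from the covariance matrix $\Sigma=(\sigma_{uw})$ of $X_{\mathcal O}$.

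The latent-subgraph criterion (LSC) of Sturma and Drton (2025) extends the half-trek criteria (Foygel et al., 2012; Barber et al., 2022) to this setting. To identify the effects into a node, it needs one instrument for each semi-direct parent and one for each proxy. It makes no use of the low rank of effects that pass through the same latent nodes.

**Example 1.1.** Exposures $o_1,\dots,o_m$, with $m\ge2$, act on a latent state $h$. The state is measured by a laboratory value $z$ and a self-report $v$. Every exposure except $o_1$ is confounded with the self-report. The edges are
$$o_j\to h\quad(j\ge1),\qquad z\leftarrow h\to v,\qquad o_j\leftarrow g_j\to v\quad(j\ge2),$$
where the $g_j$ are latent. The LSC certifies none of the $m$ effects into $v$. Nevertheless,
$$\overline\lambda_{o_jv}=\frac{\sigma_{o_jz}}{\sigma_{o_jo_j}}\cdot\frac{\sigma_{o_1v}}{\sigma_{o_1z}}.$$

Our first result, the *latent-mediator criterion* (Theorem 3.2), exploits such structure in general. It combines the LSC with the substitution of indicators for latent variables (Bollen, 1996; Ankan et al., 2023). It treats one effect at a time, as in Chen et al. (2017) and Weihs et al. (2018). It also admits proxies with unidentified parents, an idea that Hochsprung et al. (2026) developed for graphs whose latent nodes are sources.

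Our second result concerns computation. The polynomial bounds of Barber et al. (2022) and Sturma and Drton (2025) require a fixed bound on the number of proxies, and the latter also rests on a conjecture. The symbolic algorithm of Hollering et al. (2026) for mixed graphs is quasi-polynomial for a fixed degree. Theorem 4.3 needs no such bound for certificates that we call *simple*. The algorithm avoids the NP-hard search by showing that each part of an unknown certificate can either be located by differentiation or be dispensed with. The use of tangent spaces to prove uniqueness comes from rigidity theory and matrix completion (Connelly, 2005; Gortler et al., 2010; Singer and Cucuringu, 2010; Király et al., 2015). The closest instance is the stress-linked pairs of Garamvölgyi (2023). For certificates that are not simple, we still need a bound on the number of proxies.

Section 2 fixes notation. Section 3 presents the criterion and Section 4 the algorithm. Section 5 treats canonical models and hardness. The longer proofs are in the appendices.

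## 2 Preliminaries

### 2.1 Identifiability

We regard the edge coefficients and noise variances as indeterminates and work over $F=\mathbb Q(\lambda,\phi)$. For $U\subseteq\mathcal O$, we write $F^U$ for the vectors in $F^{\mathcal O}$ supported on $U$. The standard basis vectors are $e_q$, and $[\cdot]$ is the indicator of a statement.

A *semi-direct path* is a directed path with at least one edge whose interior nodes are latent. For observed $p$ and $v$, we write $p\rightsquigarrow v$ and $p\in\overline{\mathrm{pa}}(v)$ if there is such a path from $p$ to $v$. The effect $p\rightsquigarrow v$ is *rationally identifiable* if $\overline\lambda_{pv}$ is a rational function of the entries of $\Sigma$. Every node counts as its own ancestor and descendant.

### 2.2 Treks and the Latent-Subgraph Criterion

A *trek* from $y$ to $w$ is a pair of directed paths with a common source, called its top. The left part ends in $y$ and the right part ends in $w$. A system of treks between two sets of equal size has *no sided intersection* if its left parts are pairwise disjoint and so are its right parts (Sullivant et al., 2010). The latent subgraph $G_{\mathrm{lat}}$ keeps only the edges with a latent tail.

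Fix $v\in\mathcal O$, instruments and proxies $Y,Z\subseteq\mathcal O\setminus\{v\}$, and sets $H_1,H_2\subseteq\mathcal L$. Put $W=Z\cup\{v\}$. Let $N\supseteq W$ be the set of observed nodes that have a trek to $W$ in $G_{\mathrm{lat}}$ whose left part avoids $H_1$ and whose right part avoids $H_2$. Let $N^+$ be the set of observed descendants of $N$. In this notation, the LSC requires that:

1. $|Z|=|H_1|+|H_2|$, $|Y|=|\overline{\mathrm{pa}}(v)|+|Z|$ and $Z\cap\overline{\mathrm{pa}}(v)=\emptyset$;
2. $Y\cap N=\emptyset$;
3. there is a trek system with no sided intersection from $Y$ to $\overline{\mathrm{pa}}(v)\cup Z$ in which all left parts, and all right parts ending in $Z$, lie in $G_{\mathrm{lat}}$.

Theorem 3.5 of Sturma and Drton (2025) then derives rational identifiability of all effects into $v$ from that of all effects into $Z\cup(Y\cap N^+)$.

### 2.3 Vectors Attached to the Nodes

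Let $T=(I-\Lambda)^{-1}$, and let $T^\circ$ be the corresponding matrix for $G_{\mathrm{lat}}$. Their entries are sums over directed paths. For $u\in V$, define $t_u,\mu_u\in F^{\mathcal O}$ and $\mathcal O_u\subseteq\mathcal O$ by
$$t_u(q)=T_{uq},\qquad \mu_u(q)=(\Lambda T^\circ)_{qu},\qquad \mathcal O_u=\{o\in\mathcal O:T^\circ_{uo}\ne0\}.$$
For observed $u$, the vector $\mu_u$ is column $u$ of $\overline\Lambda$, and $\mathcal O_u=\{u\}$. In $F^{\mathcal O}\times F^{\mathcal O}$, define
$$n_u=(t_u,0),\qquad i_q=(0,e_q),\qquad x_u=\sum_{s\in V}T^\circ_{su}\Big(\phi_sn_s+\sum_{q\in\mathcal O}\lambda_{qs}i_q\Big).\tag{2.1}$$
The second block of $x_u$ is $\mu_u$. Sorting paths by their last edge, and by their first observed node, gives
$$x_g=\phi_gn_g+\sum_{q\in\mathcal O}\lambda_{qg}i_q+\sum_{h\in\mathcal L}\lambda_{hg}x_h,\qquad n_g=\sum_{o\in\mathcal O_g}T^\circ_{go}n_o.\tag{2.2}$$

A directed path *arrives from* $q$ if $q$ is the last observed node that it visits before its final position. A path in $G_{\mathrm{lat}}$ arrives from no node. Sorting paths in this way gives
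$$T_{su}=T^\circ_{su}+\mu_u^\top t_s.\tag{2.3}$$
Hence $T_{\mathcal O,\mathcal O}=(I-\overline\Lambda)^{-1}$, and the vectors $n_o,i_o$ with $o\in\mathcal O$ form a basis. Define $Jm=(-\Sigma m,m)$ for $m\in F^{\mathcal O}$. Since $\Sigma=\sum_s\phi_st_st_s^\top$, equation (2.3) also gives
$$x_u=(\operatorname{Cov}[X_{\mathcal O},X_u],0)+J\mu_u.\tag{2.4}$$

## 3 Latent-Mediator Criterion

We add a set $P\subseteq\mathcal O$ of regressors to the data of Section 2.2. Let $Q$ be the set of nodes $q\in\mathcal O\setminus P$ such that every semi-direct path from $q$ to $W$ meets $H_2$. Put $B=P\cup Q$.

**Definition 3.1** (Latent-mediator criterion). The tuple $(Y,Z,H_1,H_2,P)$ satisfies the *latent-mediator criterion* (LMC) for an effect $p\rightsquigarrow v$ with $p\in B$ if:

1. $|Z|=|H_1|+|H_2|$ and $|Y|=|P\cup Z|$, and each $z\in P\cap Z$ has $z\neq p$ and $\overline{\mathrm{pa}}(z)\subseteq B\setminus\{p\}$;
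2. $Y\cap N=\emptyset$;
3. there is a trek system with no sided intersection from $Y$ to $P\cup Z$ in which no part repeats a node, no left part arrives from $N^+$, and no right part ending in $Z$ arrives from $\mathcal O\setminus B$.

The *prerequisites* of the tuple are the effects from $N^+$ into $Y$, from $\mathcal O\setminus B$ into $W$, and from $p$ into $Z$.

The combination of proxies that cancels the latent variables in $H_2$ also cancels everything that acts through them. This is why the nodes in $Q$ do not count towards the number of instruments. The following theorem is proved in Appendix A, with an explicit formula.

**Theorem 3.2** (LMC-identifiability). *Let $G$ be any directed graph. If a tuple satisfies the LMC for $p\rightsquigarrow v$ and its prerequisites are rationally identifiable, then $p\rightsquigarrow v$ is rationally identifiable.*

**Corollary 3.3.** *Theorem 3.2 implies Theorem 3.5 of Sturma and Drton (2025) and the edgewise latent-factor half-trek criterion of Hochsprung et al. (2026, Theorem 3.2).*

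*Proof.* For the LSC, take $P=\overline{\mathrm{pa}}(v)$ and delete any cycles from the parts of the treks. All prerequisites point into $Z\cup(Y\cap N^+)$.

In the second criterion the latent nodes are sources, and we take $H_1=\emptyset$. For each $w\in W$, it selects a set $P_w\subseteq\overline{\mathrm{pa}}(w)$ such that the effects into $w$ from outside $P_w$ are known. With $P=\bigcup_wP_w$, it requires our two cardinality conditions and $P_z=\overline{\mathrm{pa}}(z)$ for $z\in P\cap Z$. It also requires conditions 2 and 3 of the LSC with $P$ in place of $\overline{\mathrm{pa}}(v)$, and knowledge of the effects into $Y\cap N^+$. Its conclusion concerns the nodes $p\in P_v$ that lie neither in $Z$ nor in any $P_z$. For such $p$, Definition 3.1 holds after deleting cycles, and the prerequisites are known. ∎

**Example 3.4.** Example 1.1 shows that the improvement over the LSC is strict. An LSC tuple for $v$ uses $m+2|Z|$ of the $m+1$ other observed nodes, so $Z=\emptyset$. Then $Y\subseteq\{o_1\}$, which is too small. The failure therefore already occurs in conditions 1 and 2.

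The effects into $z$ follow from the LMC with $Y=P=\{o_1,\dots,o_m\}$, $Z=\emptyset$ and trivial treks. Every effect into $v$ then follows from the tuple $(\{o_1\},\{z\},\emptyset,\{h\},\emptyset)$. Here $Q=\mathcal O$, and the single trek is $o_1\to h\to z$.

## 4 Efficient Algorithm via Linear Algebra

### 4.1 Enclosures

Let $\overline F$ be an algebraic closure of $F$. A *conjugation* is an automorphism $f\mapsto f'$ of $\overline F$ that fixes the entries of $\Sigma$. It describes a second generic parameter with the same covariance matrix. In characteristic zero, an element fixed by all conjugations lies in $\mathbb Q(\Sigma)$.

Let $\mathcal X$ be the labelled family of the vectors $x_u$ for $u\in V$ and $n_o,i_o$ for $o\in\mathcal O$. An *enclosure* of $\xi\in\mathcal X$ is an $F$-subspace $\mathcal K(\xi)$ whose $\overline F$-span contains $\xi'$ for every conjugation.

The algorithm maintains enclosures and a set $\mathcal E$ of certified effects. We write $U_w$ for the set of $q\in\overline{\mathrm{pa}}(w)$ whose effect on $w$ is not in $\mathcal E$. An observed node $w$ is *solved* if $U_w=\emptyset$. We begin with three rules.

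**(R1) Known effects.** For each $o\in\mathcal O$, intersect $\mathcal K(i_o)$ with $Fi_o$, $\mathcal K(x_o)$ with $Fx_o+JF^{U_o}$, and $\mathcal K(n_o)$ with $\mathcal T_o\times\{0\}$. Here $\mathcal T_o$ consists of the vectors $t$ that are supported on the descendants of $o$ and satisfy $t(y)=\mu_y^\top t$ for every observed $y\neq o$ such that $U_y$ contains no descendant of $o$.

**(R2) Dependence.** Given a linear dependence in $\mathcal X$ with support $S$, intersect each $\mathcal K(\xi)$, $\xi\in S$, with $\sum_{\zeta\in S\setminus\{\xi\}}\mathcal K(\zeta)$.

**(R3) Certification.** Add $p\rightsquigarrow v$ to $\mathcal E$ if $m_p=0$ for all $m\in F^{U_v}$ with $Jm\in\mathcal K(x_v)$.

The *local dependence at $g$* is obtained by substituting the second equation of (2.2) into the first and moving $x_g$ to the right-hand side. The coefficient of $x_h$ in it, for latent $h$, is $(\Lambda-I)_{hg}$.

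### 4.2 The Tangent Rule

In this subsection $G$ is acyclic and $v$ is an unsolved observed node. A *derivation* is an $F$-linear combination of the partial derivatives with respect to the parameters. For $g\in V$, put
$$\mathcal M_g=\sum_{o\in\mathcal O_g}\mathcal K(n_o)+\operatorname{span}\{i_q:q\in\mathcal O,\ q\to g\}.$$
Let $\mathcal D_g$ be the space of derivations $\partial$ that annihilate all certified effects into nodes outside $\mathcal O_g$ and satisfy $\partial x_u\in\mathcal M_g$ for all solved $u\notin\mathcal O_g$.

A *port* is a pair $(g,o)$ with $o\in\mathcal O_g$ such that either $o=v$, or $o$ is solved and $v\notin\mathcal O_g$. Let $\mathcal R_{g,o}$ be the space of pairs $(x,m)$, with $x\in F^{\mathcal O}\times F^{\mathcal O}$ and $m\in F^{\overline{\mathrm{pa}}(v)}$, for which there are $\partial\in\mathcal D_g$ and $\partial_0\in\mathcal D_v$ such that, modulo $\mathcal M_g+\mathcal M_v$,
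$$\partial x_v+\partial_0x_v+Jm\equiv T^\circ_{gv}x\qquad\text{and, if }o\ne v,\qquad \partial x_o\equiv T^\circ_{go}x.\tag{4.1}$$
All of these conditions are linear over $F$.

**(R4) Tangent rule.** For a port $(g,o)$ and a latent node $h$, intersect $\mathcal K(x_h)$ with the projection of $\mathcal R_{g,o}$ onto its first component in each of two cases:

- $g$ is not an ancestor of any node in $\overline{\mathrm{pa}}(v)$, and $h\to g$ or $h=g$;
- $g$ is observed, $h\to g$ and $h\to v$.

**Lemma 4.1.** *Rules (R1)–(R4) preserve the properties that each $\mathcal K(\xi)$ is an enclosure and that each effect in $\mathcal E$ lies in $\mathbb Q(\Sigma)$.*

The spaces $\mathcal R_{g,o}$ also reveal which large dependences are useful.

**Search step.** The input is a node $p\in U_v$, a latent node $h$, and two ports $(w,o)$ and $(z,o^*)$ with $w\neq z$. The step is abandoned if one of its choices is impossible.

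1. Choose $x\in\mathcal K(x_h)$, $(x,m)\in\mathcal R_{w,o}$ and $(x,m^*)\in\mathcal R_{z,o^*}$ with $m_p\ne0$. Put $r=m^*_p/m_p$.
2. Find the edges $e$ with $\partial r/\partial\lambda_e\ne0$. Let $H_r$ be the set of their tails. Let $R_r$ be the set of their heads, with $z$ added and $w$ removed.
3. If $h\in H_r$, choose a solution $c$ of $(\Lambda-I)_{H_r,R_r}\,c=e_h$. Apply (R2) to the combination of the local dependences at the nodes $g\in R_r$ with coefficients $c_g$.

### 4.3 The Algorithm and Its Guarantee

**Algorithm 1.** The input is a graph $G$ and an integer $k\ge0$. Start with $\mathcal E=\emptyset$ and with every enclosure equal to the whole space. Repeat the following round until nothing changes, and return $\mathcal E$.

1. Apply (R1).
2. Apply (R2) to all local dependences and to all minimal dependences that involve at most $k+1$ of the vectors $x_u$.
3. If $G$ is acyclic, apply (R4) and the search step for every unsolved $v$ and every input.
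4. Apply (R3).

We now describe the tuples whose size does not affect the running time.

**Definition 4.2.** Given an LMC tuple in an acyclic graph, let $R$ consist of $W$ and of the latent nodes outside $H_2$ that lie on a directed path in $G_{\mathrm{lat}}$ from $H_2$ to $W$. The tuple is *simple* if $H_1=\emptyset$, $\overline{\mathrm{pa}}(v)\subseteq B$, and the following hold.

- (a) In $G_{\mathrm{lat}}$, each $g\in R$ has exactly one descendant $o(g)$ in $W$ and none in $H_2$.
- (b) If $g\in R$ is an ancestor of a node in $\overline{\mathrm{pa}}(v)$, then $g\in Z$, and each parent of $g$ in $H_2$ is a parent of $v$ or has no other child in $R$.

Condition (a) is automatic if no edge joins two latent nodes. It also allows $H_2$ to consist of second-order factors, with each node of $W$ measuring its own first-order factor.

**Theorem 4.3.** *The set $\mathcal E$ returned by Algorithm 1 has the following properties.*

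1. *Every effect in $\mathcal E$ is rationally identifiable.*
2. *If a tuple with $|Z|\le k$ satisfies the LMC for $p\rightsquigarrow v$ and its prerequisites are in $\mathcal E$, then $p\rightsquigarrow v$ is in $\mathcal E$.*
3. *If $G$ is acyclic, the same holds for every simple tuple whose proxies are solved. This is true for any size of $Z$, already for $k=0$.*

*The algorithm has a randomized implementation with running time $s\,|V|^{O(k+1)}$ and error probability at most $2^{-s}$, for any integer $s\ge1$.*

Lemma 4.1 and Theorem 4.3 are proved in Appendix B.

## 5 Canonical Models and Hardness

The canonical graph of $G$ has an edge $u\to w$ for each $u\in V$ and $w\in\mathcal O$ joined by a semi-direct path from $u$ to $w$, and no other edges. Its latent nodes are sources. The gain in Theorem 3.2 cannot be obtained from any sound criterion applied to this graph.

**Example 5.1.** In the canonical graph of Example 1.1, change $\lambda_{o_2v}$ slightly while keeping $\Sigma$ fixed. In the symmetric matrix $(I-\overline\Lambda)^\top\Sigma(I-\overline\Lambda)$, only the entries $(o_2,v)$ and $(v,v)$ change. These changes can be absorbed by $\lambda_{g_2v}$ and $\phi_v$. So $o_2\rightsquigarrow v$ is not identifiable in the canonical model.

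Theorem 4.3, on the other hand, is new for canonical graphs as well.

**Corollary 5.2.** *Let $G$ be acyclic with no edge between latent nodes, and assume one of the following.*

1. *Every latent node with more than two children is a parent of every observed node that has a semi-direct parent.*
2. *The relation $\rightsquigarrow$ is transitive.*

*Then Algorithm 1 with $k=0$ certifies, in randomized polynomial time, every effect obtained by applying the LSC recursively with tuples of any size.*

The first case includes every acyclic observed graph with arbitrary pairwise confounders and any number of pervasive factors. The second includes models with one layer of treatments, one layer of outcomes and arbitrary factor loadings.

*Proof.* In an LSC tuple, the $|Z|$ treks ending in $Z$ have the form $y\leftarrow h\to z$, with distinct tops in $H_1\cup H_2$. Hence $H_1$ and $H_2$ are disjoint, and each of their nodes is the top of exactly one of these treks. Replacing $(H_1,H_2)$ by $(\emptyset,H_1\cup H_2)$ does not change $N$. Take $P=\overline{\mathrm{pa}}(v)$. Then $R=W$, and (a) holds.

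In the first case, a node of $H_2$ with two children in $W$ has a third child in $Y$, so it is a parent of $v$. In the second case, no node of $W$ is an ancestor of $\overline{\mathrm{pa}}(v)$. Thus (b) holds. The claim follows from Theorem 4.3 by induction along the recursion. ∎

Barber et al. (2022) proved NP-hardness for general latent-factor graphs. It persists in the present setting.

**Proposition 5.3.** *Deciding whether the LSC certifies all effects is NP-hard, even for graphs that have a single effect and satisfy both assumptions of Corollary 5.2.*

*Proof.* It is NP-complete to decide whether a bipartite graph with sides $A_1,A_2$ contains $K_{r,r}$ (Garey and Johnson, 1979, problem GT24). Take the observed nodes $A_1\cup A_2\cup\{p,v\}$, the edge $p\to v$, and $r$ latent parents of all observed nodes. Call a pair of nodes *blocked* if it lies within $A_1\cup\{p\}$, joins $A_2$ to $v$, or is a non-edge between $A_1$ and $A_2$. Give each blocked pair two further latent parents with no other children.

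A copy of $K_{r,r}$ with sides $Y_0$ and $Z$ yields an LSC tuple for $v$. Take $Y=Y_0\cup\{p\}$ and $H_1=\emptyset$, and let $H_2$ consist of the $r$ pervasive factors.

Conversely, consider any LSC tuple for $v$. If a blocked pair joined $y\in Y$ to $W$, both of its further parents would lie in $H_1\cup H_2$. By the previous proof, they would be the tops of two treks of the system starting in $y$, which is impossible. Hence $Y\subseteq A_1\cup\{p\}$. Since $Y\ne\emptyset$, also $Z\subseteq A_2$. All pervasive factors lie in $H_1\cup H_2$, so $|Y|-1=|Z|\ge r$. Thus $Y\cap A_1$ and $Z$ contain a copy of $K_{r,r}$. ∎

This is consistent with Corollary 5.2, because Algorithm 1 may also certify effects for which no LSC tuple exists.

## 6 Discussion

The latent-mediator criterion strengthens the LSC for arbitrary latent structures. Algorithm 1 shows that NP-hardness of a criterion need not prevent efficient certification of everything that it identifies.

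Several questions remain open. We do not know whether the bound on $|Z|$ can be removed for all tuples, in particular when a latent node below $H_2$ is shared by several proxies. We also do not know whether randomization is needed. Finally, the tangent rule proves that a rational formula exists without producing one. An efficient construction of that formula would be useful for estimation.

## Appendix A: Proof of Main Result

*Proof of Theorem 3.2.* Define
$$\mathcal N=\operatorname{span}\big(\{n_o:o\in N\}\cup\{i_q:q\in\mathcal O\setminus Q\}\big),$$
$$a_y=e_y-\sum_{q\in N^+}\overline\lambda_{qy}e_q\quad(y\in Y),\qquad d_w=e_w-\sum_{q\in\mathcal O\setminus B}\overline\lambda_{qw}e_q\quad(w\in W).$$
Let $A$ be the matrix with columns $a_y$. Let $C$ be the matrix with columns indexed by $P\cup Z$, equal to $e_q$ for $q\in P$ and to $d_z$ for $z\in Z$. The two prescriptions agree on $P\cap Z$ by condition 1.

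We call the linear forms $(\ell,m)\mapsto a_y^\top\ell$ for $y\in Y$, and $(\ell,m)\mapsto m_q$ for $q\in Q$, the *basic forms*. For $o\in N$, the vector $t_o$ is supported on $N^+$, so (2.3) and condition 2 give $a_y^\top t_o=[o=y]=0$. Hence all basic forms vanish on $\mathcal N$.

**Claim 1.** *There is a nonzero $b\in F^W$ with $\sum_{w\in W}b_wx_w\in\mathcal N$.*

In the expression (2.1) for $x_w$, split each path that meets $H_2$ at its last visit to $H_2$. These paths contribute a combination of the vectors $x_h$, $h\in H_2$. In each remaining term, $s$ has a path to $w$ in $G_{\mathrm{lat}}$ that avoids $H_2$. The observed parents of such an $s$ lie outside $Q$.

Now expand $n_s$ by (2.2), and split each path that meets $H_1$ at its first visit to $H_1$. These paths contribute a combination of the vectors $n_h$, $h\in H_1$, and the other paths end in $N$. Modulo $\mathcal N$, the $|Z|+1$ vectors $x_w$ therefore lie in the span of $|H_1|+|H_2|=|Z|$ vectors.

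**Claim 2.** *The matrix $A^\top\Sigma C$ is invertible.*

We adapt the monomial argument of Sturma and Drton (2025, Section 6). By the Cauchy–Binet formula,
$$\det(A^\top\Sigma C)=\sum_{S\subseteq V,\ |S|=|Y|}\Big(\prod_{s\in S}\phi_s\Big)\det(T_{S,\mathcal O}A)\det(T_{S,\mathcal O}C).$$
The determinants on the right do not involve $\phi$. It thus suffices to show that both are nonzero when $S$ is the set of tops in condition 3.

The entry $a_y^\top t_s$ is the sum over the paths from $s$ to $y$ that do not arrive from $N^+$. So $\det(T_{S,\mathcal O}A)$, as a power series, is a signed sum over systems of such paths from $S$ to $Y$. The left parts in condition 3 form one of these systems.

No other system has the same monomial. Indeed, among the edges of this system, every node has at most one outgoing edge. A path that starts in $S$ and uses only these edges must follow one of the left parts, and the only node of $Y$ on that part is its sink. Hence the determinant is nonzero. The same argument applies to $C$, because $d_z^\top t_s$ is the sum over the paths from $s$ to $z$ that do not arrive from $\mathcal O\setminus B$.

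**Claim 3.** *The vectors $x_z$, $z\in Z$, are linearly independent modulo $\mathcal N$.*

Suppose that $\sum_zc_zx_z\in\mathcal N$ with $c\in F^Z$. The basic forms and (2.4) show that $\overline\Lambda c$ vanishes on $Q$ and that $A^\top\Sigma(I-\overline\Lambda)c=0$. Moreover,
$$(I-\overline\Lambda)c=\sum_{z\in Z}c_zd_z-\sum_{q\in P}(\overline\Lambda c)_qe_q$$
lies in the column space of $C$. By Claim 2 it is zero, so $c=0$.

It follows that the vector $b$ in Claim 1 is unique up to scale and has $b_v\neq0$. We normalize it by $b_v=1$.

**Claim 4.** *Some $F$-linear combination $\alpha$ of the basic forms satisfies*
$$\alpha(Jm)=m_p\quad(m\in F^B),\qquad \alpha(x_w)=0\quad(w\in W).\tag{A.1}$$

By Claim 2, there is a unique vector $a$ in the column space of $A$ with
$$a^\top\Sigma e_q=-[q=p]\quad(q\in P),\qquad a^\top\Sigma d_z=-\overline\lambda_{pz}\quad(z\in Z).\tag{A.2}$$
On $P\cap Z$, both right-hand sides are zero by condition 1. Put
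$$\alpha(\ell,m)=a^\top\ell+\sum_{q\in Q}\big([q=p]+a^\top\Sigma e_q\big)m_q.$$
Then $\alpha(Je_q)=[q=p]$ for $q\in B$, and $\alpha(Je_q)=-a^\top\Sigma e_q$ otherwise. By (2.4),
$$\alpha(x_w)=a^\top\Sigma d_w+\overline\lambda_{pw}\qquad(w\in W).$$
This vanishes for $w\in Z$ by (A.2). Since $\alpha$ vanishes on $\mathcal N$ and $b_v=1$, it also vanishes for $w=v$. This proves Claim 4.

The case $w=v$ is the formula $\overline\lambda_{pv}=-a^\top\Sigma d_v$. Both $a$ and $d_v$ are rational functions of $\Sigma$ and the prerequisites, which proves the theorem. ∎

## Appendix B: Other Proofs

*Proof of Lemma 4.1.* Fix a conjugation, and extend all subspaces to $\overline F$. Solving linear equations, forming sums and intersections, and projecting all commute with this extension.

For observed $o$, equation (2.4) gives $x_o=x_o'+J\delta_o$, where $\delta_o=\mu_o-\mu_o'$ is supported on $U_o$. The conjugate of (2.3) gives $t_o'\in\mathcal T_o$, and $i_o'=i_o$. This justifies (R1). Conjugating a dependence preserves its support, which justifies (R2) and hence the search step. Both $x_v$ and $x_v'$ lie in $\mathcal K(x_v)$, so $J\delta_v$ does too. If (R3) applies, then $\overline\lambda_{pv}$ is fixed by every conjugation and lies in $\mathbb Q(\Sigma)$.

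For (R4), let $h\to g$ be an edge with $h$ latent. The derivatives of $t_s$ and $T^\circ_{su}$ with respect to $\lambda_{hg}$ are $T_{sh}t_g$ and $T^\circ_{sh}T^\circ_{gu}$. The conjugate parameters form a transcendence basis of $\overline F$, so $\partial_{hg}=\partial/\partial\lambda'_{hg}$ extends to $\overline F$. By the chain rule, it acts on $F$ as an $\overline F$-linear combination of the original partial derivatives. Using (2.1) and $\Sigma=\Sigma'$, we obtain
$$\partial_{hg}x_u'\in (T^\circ_{gu})'x_h'+\overline Fn_g',\qquad \partial_{hg}\Sigma=\kappa\,t_g'^{\top}+t_g'\,\kappa^\top,\tag{B.1}$$
where $\kappa=\operatorname{Cov}[X_{\mathcal O},X_h]'$. By (2.4), $(\kappa,0)=x_h'-J\mu_h'$.

By (2.2), $n_g'\in\mathcal M_g$. Solved nodes have $x_u=x_u'$, and the second block of (B.1) vanishes for observed $u\notin\mathcal O_g$. Hence $\partial_{hg}\in\mathcal D_g$. Put $\epsilon_g=t_g'^\top\delta_v$. Differentiating $x_v=x_v'+J\delta_v$ gives
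$$\partial_{hg}x_v\equiv (T^\circ_{gv})'x_h'+J\,\partial_{hg}\delta_v-\epsilon_g(x_h'-J\mu_h')\pmod{\mathcal M_g}.\tag{B.2}$$

In the first case of (R4), $\epsilon_g=0$. For $h\to g$, equation (4.1) then holds with
$$x=x_h',\qquad \partial=\frac{T^\circ_{go}}{(T^\circ_{go})'}\,\partial_{hg},\qquad \partial_0=0,\qquad m=-\partial\delta_v.$$
So the projection of $\mathcal R_{g,o}$ contains $x_h'$ for every latent parent $h$ of $g$. It also contains $\mathcal M_g$, and hence $x_g'$ by (2.2). This covers $h=g$.

By acyclicity, $g=v$ belongs to the first case, and $\epsilon_v=0$. In the second case we may therefore assume $g=o\ne v$. Take $x=x_h'$, $\partial=\partial_{hg}$ and $\partial_0=\epsilon_g\partial_{hv}$. By (B.2), the terms in $x_h'$ cancel in $\partial x_v+\partial_0x_v$. Since $h\to v$, the vector $\mu_h'$ is supported on $\overline{\mathrm{pa}}(v)$. What remains thus has the form $-Jm$ with $m$ supported on $\overline{\mathrm{pa}}(v)$, and (4.1) holds. ∎

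*Proof of Theorem 4.3.* Part 1 follows from Lemma 4.1.

For parts 2 and 3, consider the last round, in which no step changes anything. Suppose that $p\in U_v$, and take $\mathcal N$, $b$ and $\alpha$ from Appendix A. Call $\xi\in\mathcal X$ *null* if $\alpha$ vanishes on $\mathcal K(\xi)$.

Since the prerequisites are certified, we have $U_v\subseteq B$, $U_z\subseteq B\setminus\{p\}$ for $z\in Z$, and $U_y\cap N^+=\emptyset$ for $y\in Y$. The last property shows that $a_y$ is orthogonal to $\mathcal T_o$ for $o\in N$. By (R1) and (A.1), the vectors
$$x_z\ \ (z\in Z),\qquad n_o\ \ (o\in N),\qquad i_q\ \ (q\notin Q)\tag{B.3}$$
are null. It suffices to show that $x_v$ is null, because (A.1) then shows that (R3) certifies $p\rightsquigarrow v$.

**Part 2.** By Claims 1 and 3 of Appendix A, $x_v$ lies in the span of the vectors (B.3). A minimal subset with this property gives a minimal dependence that involves at most $|Z|+1\le k+1$ vectors $x_u$. By (R2), $x_v$ is null.

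**Part 3.** We assume that $x_v$ is not null and derive a contradiction in five steps.

*Step 1: a sparse linear system.* Put $H=H_2\cup(R\cap\mathcal L)$ and $\Gamma=(\Lambda-I)_{H,R}$. Then $|R|=|H|+1$.

By (a), each $g\in R$ has a path to $W$ in $G_{\mathrm{lat}}$ that avoids $H_2$. Since $H_1=\emptyset$, it follows that $\mathcal O_g\subseteq N$. The observed parents of $g$ lie outside $Q$. So $\alpha$ vanishes on $\mathcal M_g$.

A latent parent $h\notin H$ of $g$ has no ancestor in $H_2$ within $G_{\mathrm{lat}}$, since otherwise it would lie in $R$. Thus $x_h\in\mathcal N$ by (2.1). The expansion of $x_h$ in the basis is a minimal dependence that is used already for $k=0$, so $x_h$ is null. The local dependence at $g\in R$ therefore has the form
$$\sum_{h\in H}\Gamma_{hg}x_h-[g\in W]\,x_g+(\text{a combination of null vectors in }\mathcal N)=0.\tag{B.4}$$

If $\Gamma\beta=0$, then (B.4) shows that $\sum_{w\in W}\beta_wx_w\in\mathcal N$, so $\beta_W$ is a multiple of $b$. By (a), all paths in $G_{\mathrm{lat}}$ from $R$ to $W$ stay in $R$. The rows indexed by $R\cap\mathcal L$ then give $\beta_g=T^\circ_{g,o(g)}\beta_{o(g)}$. Hence the kernel of $\Gamma$ is spanned by the vector
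$$\beta_g=T^\circ_{g,o(g)}\,b_{o(g)},$$
and $\Gamma_{H,R\setminus\{v\}}$ is invertible.

*Step 2: the ports evaluate $\alpha$.* For $g\in R$, the pair $(g,o(g))$ is a port. We claim that
$$m_p=\beta_g\,\alpha(x)\qquad\text{for all }(x,m)\in\mathcal R_{g,o(g)}.\tag{B.5}$$

Let $\partial\in\mathcal D_g$. Since $Y\cap\mathcal O_g=\emptyset$, the derivation $\partial$ annihilates the coefficients of the basic forms. These forms vanish on $\sum_wb_wx_w$, so they also vanish on its derivative, and therefore so does $\alpha$. Using $\alpha(x_w)=0$, we get $\sum_wb_w\alpha(\partial x_w)=0$. The terms with $w\in Z\setminus\{o(g)\}$ are zero, because $\partial x_w\in\mathcal M_g$. Thus
$$\alpha(\partial x_v)=-[o(g)\ne v]\,b_{o(g)}\,\alpha(\partial x_{o(g)}).$$
The case $g=v$ gives $\alpha(\partial_0x_v)=0$ for $\partial_0\in\mathcal D_v$. Also $\alpha(Jm)=m_p$, since $\overline{\mathrm{pa}}(v)\subseteq B$. Applying $\alpha$ to (4.1) now proves (B.5).

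*Step 3: choice of a block.* The nonzero entries of $\Gamma$ are distinct indeterminates, except for at most one entry $-1$ in each row and each column. After multiplying each row by a new indeterminate, they are algebraically independent. Hence the rank of any submatrix is the size of a largest matching in its support (Edmonds, 1967).

Choose a bijection $\pi:R\setminus\{v\}\to H$ with $\Gamma_{\pi(g),g}\ne0$. Draw an arc $g\Rightarrow u$ whenever $g\ne u$ and $\Gamma_{\pi(u),g}\ne0$. No arc enters $v$. Let $\Pi$ be the inverse of $\Gamma_{H,R\setminus\{v\}}$. Expanding in a geometric series and using algebraic independence shows that $\Pi_{u,\pi(g)}\ne0$ exactly when $u$ is reachable from $g$. In the same way, $\beta_u\ne0$ exactly when $u$ is reachable from $v$.

Delete the columns that are not reachable from $v$, together with their matched rows, and keep the same notation. The remaining columns vanish on the deleted rows, so (B.4) and (B.5) still hold. Now $\beta$ has no zero entry, so deleting any one column of $\Gamma$ leaves an invertible matrix.

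Call a strongly connected component *active* if it is entered by an arc $w\Rightarrow z$ such that $x_{\pi(z)}$ is not null. An active component exists. Otherwise (R2), applied to (B.4) with $g=v$, would make $x_v$ null.

Choose an active component $R^*$ from which no other active component is reachable. Fix such an entering arc $w\Rightarrow z$, and put $h=\pi(z)$. By the choice of $R^*$,
$$x_{\pi(u)}\text{ is null for every arc }g\Rightarrow u\text{ that leaves }R^*.\tag{B.6}$$

*Step 4: the search step computes $\beta_z/\beta_w$.* Both $\Gamma_{hw}$ and $\Gamma_{hz}$ are nonzero. Let $g\in\{w,z\}$, so that $h\to g$ or $h=g$. If $g$ is not an ancestor of $\overline{\mathrm{pa}}(v)$, the first case of (R4) applies.

Otherwise, (b) gives $g\in Z$. It also gives $h\in H_2$, because $h$ is then a latent ancestor of $\overline{\mathrm{pa}}(v)$ and cannot lie in $R$. So $h$ has the two children $w$ and $z$ in $R$, and (b) gives $h\to v$. The second case of (R4) applies.

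Hence $\mathcal K(x_h)$ lies in the projections of both $\mathcal R_{w,o(w)}$ and $\mathcal R_{z,o(z)}$. Since $x_h$ is not null, (B.5) shows that the first choice in the search step is possible for these ports, and that every such choice gives $r=\beta_z/\beta_w$.

*Step 5: the ratio determines the block.* Let $f\in F^H$ be the unique vector with
$$\Gamma^\top f=e_z/\beta_z-e_w/\beta_w.$$
It exists because the right-hand side is orthogonal to $\beta$. For an edge $j\to g$ with $j\in H$ and $g\in R$, differentiating $\Gamma\beta=0$ gives
$$\frac1r\,\frac{\partial r}{\partial\lambda_{jg}}=f^\top\Gamma\,\frac{\partial\beta}{\partial\lambda_{jg}}=-f_j\beta_g.$$
The ratio $r$ depends on no other coefficient. Each row of $\Gamma$ has at least two nonzero entries and so contains an edge coefficient. Therefore $H_r$ is the support of $f$.

We have $f_{\pi(g)}=\Pi_{z,\pi(g)}/\beta_z-\Pi_{w,\pi(g)}/\beta_w$, where the second term is omitted if $w=v$. The node $w$ is not reachable from $R^*$. So this expression is nonzero for $g\in R^*$, and it is zero for every $g\notin R^*$ that is reachable from $R^*$. Thus $\pi(R^*)\subseteq H_r$, and the columns in $R^*$ vanish on the rows $H_r\setminus\pi(R^*)$.

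Next, $R^*\subseteq R_r$. This is clear if $R^*=\{z\}$. Otherwise each column in $R^*$ has at least two nonzero entries in the rows $\pi(R^*)$, and one of them is an edge coefficient. Since $\Gamma_{\pi(R^*),R^*}$ is invertible, the system $\Gamma_{H_r,R_r}\,c=e_h$ has a solution supported on $R^*$.

This solution is unique. The left kernel of $\Gamma_{H,R\setminus\{w,z\}}$ is spanned by $f$, so its rows $H_r$ form a minimal dependent set. By Hall's theorem, they have nonzero entries in fewer than $|H_r|$ columns. In the invertible matrix $\Gamma_{H,R\setminus\{w\}}$, the same rows therefore meet at most $|H_r|$ columns. These rows and columns must form an invertible submatrix, and the columns include $R_r$.

The search step thus applies (R2) to a combination of the dependences (B.4) with $g\in R^*$, where $v\notin R^*$. In this combination $x_h$ has coefficient one, and the other vectors indexed by $\pi(R^*)$ have coefficient zero. All remaining vectors are null by (B.3), (B.4) and (B.6). Hence $x_h$ is null, a contradiction. This proves part 3.

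**Running time.** Every round except the last lowers the dimension of an enclosure or enlarges $\mathcal E$. So there are $O(|V|^2)$ rounds.

Consider a minimal dependence that involves $j+1$ vectors $x_u$. Write these vectors in the basis $\{n_o,i_o\}$, and delete the rows of the basis vectors that occur in the dependence. By minimality, the remaining matrix has a one-dimensional kernel, which is determined by $j$ of its rows. All required dependences can therefore be listed by trying $j+1$ nodes and $j$ rows, for $j\le k$. The other steps consist of polynomially many linear systems of polynomial size and the derivative tests of the search step. In total, the algorithm uses $|V|^{O(k+1)}$ operations and zero tests in $F$.

We represent the field elements as gates of a single arithmetic circuit. The derivatives of the vectors $x_u$ have circuits of polynomial size, which are computed once. A partial derivative of $r$ has a circuit that is larger than the circuit for $r$ by at most a constant factor, and it is discarded after one zero test. Carrying numerators and denominators removes the divisions.

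Whether a division-free circuit over $\mathbb Z$ computes the zero polynomial can be decided with bounded error in time polynomial in its size, with no restriction on the degree (Schwartz, 1980; Ibarra and Moran, 1983). Repeating each test and taking a union bound gives the stated running time and error probability. ∎
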